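# When Are Incentive-Efficient Insurance Menus Submodular?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monopoly insurance market with Yaari dual utilities, in which a one-dimensional hidden type determines both the agent's loss distribution and their risk attitude. Every loss layer is assumed to generate positive gains from trade and to be worth strictly more to higher types. We ask whether efficiency forces retentions to be submodular, so that higher types receive more coverage of every layer. Allowing premium rebates, we show that every incentive-efficient menu is payoff-equivalent to a submodular one, for every prior, if and only if the layers satisfy a total positivity condition. For profit maximization, and for welfare weights that dominate the prior in the hazard rate order, we find the exact condition as well. It is strictly weaker, and it applies with or without rebates. Under each condition we solve the corresponding welfare problems, with no monotonicity assumption on the virtual value. If no two layers are proportional, each condition implies that pure deductibles or pure policy limits suffice for those problems.

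## 1. Introduction

An insurer who cannot observe a customer's characteristics must let customers sort themselves. When the loss takes a single positive value, as in Stiglitz (1977) and Chade and Schlee (2012), incentive compatibility requires riskier types to buy more coverage. When the size of the loss is random, this is no longer true layer by layer. One type may choose a policy with a deductible and another a policy with a limit, so that each holds coverage that the other lacks.

The deterministic optimal menus computed under the dual utility of Yaari (1987) do not use this freedom. Gershkov et al. (2023) study hidden loss distributions. They characterize profit-maximizing menus under a regularity condition, and they give sufficient conditions for deductibles and for coverage limits. Ghossoub et al. (2025) obtain layered menus when the risk attitude is hidden instead. Andraos and Ghossoub (2026a) let the type affect both characteristics. They obtain incentive-efficient menus by maximizing a welfare function whose weights dominate the prior in the hazard rate order. In these papers, a monotonicity assumption on the virtual value makes the optimal retentions *submodular*. Submodularity in turn guarantees implementability, as studied further by Andraos and Ghossoub (2026b).

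In this paper, we ask when submodularity follows from efficiency itself. We use the market of Andraos and Ghossoub (2026a), with deterministic contracts and a strict version of their ordering assumptions (Assumption 2.1). The answer rests on two prior-free ways of ranking loss layers, a weak one and a strong one.

Our main result, Theorem 3.4, concerns the whole efficient frontier. When rebates are allowed, every incentive-efficient menu is payoff-equivalent to a submodular one, for every prior, if and only if the layers are strongly ranked. Without rebates, the same equivalence holds for the efficient menus that leave the lowest type no rent. Theorem 3.5 shows that weak ranking is the exact condition for profit maximization and for hazard-ordered weights. Proposition 4.1 solves the welfare problem in both cases, including when the insurer's participation constraint binds.

These conditions are rigid. If no two layers are proportional, then layers can only be ranked by their size (Theorem 4.2). In such a market, if submodular menus are optimal for all priors, then so are pure deductibles, or else pure policy limits. The two conditions also differ in a standard model. With a hidden accident probability and a mild quadratic distortion, deductibles maximize profit for every prior. Yet for some prior there is an efficient menu whose payoffs no submodular menu attains.

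The closest results are in multi-product screening. Separate pricing can be suboptimal even when valuations are totally ordered; see the examples of Hart and Reny (2015). Haghpanah and Hartline (2021) relate pure bundling to the monotonicity of a value ratio. Bergemann et al. (2021) give sufficient conditions for upgrade pricing, and show that it is equivalent to separate pricing for ordered types.

Yang (2026) proves that a menu ordered by demand elasticities is optimal for all priors and all non-increasing welfare weights, when costs do not depend on the type. He also proves a converse for a given finite menu whose incremental elasticities are assumed to be ordered. With a common loss distribution, our weak ranking is this ordering of elasticities, and its sufficiency for profit maximization is essentially his. Here costs depend on the type, and welfare weights may be arbitrary. Moreover, the candidate menu may vary with the prior, so that the existence of an ordering is part of the conclusion.

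Along a given one-parameter family of allocations, curvature conditions akin to our strong ranking appear in Jullien (2000) and in Augias (2026), who also proves a necessity result. Their role there is to handle bunching within the family, whereas we ask whether such a family suffices.

Section 2 describes the market. Section 3 defines the rankings and states the two characterizations. Section 4 describes optimal menus in ranked markets and gives examples. Section 5 concludes, and the Appendices contain the proofs.

## 2. The Insurance Market

Types lie in $\Theta=[\underline\theta,\bar\theta]$, where $\underline\theta<\bar\theta$. Type $\theta$ faces a loss in $[0,\bar L]$ with distribution function $F_\theta$, and has a dual utility with distortion $g_\theta$. The insurer's distortion is $g^{In}$. We call the points of $\mathbb L=(0,\bar L)$ *layers*, and we write $\langle f,x\rangle=\int_0^{\bar L}f(l)x(l)\,dl$.

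Indemnities belong to the set $\mathcal I$ of non-decreasing, 1-Lipschitz functions on $[0,\bar L]$ that vanish at $0$. We identify $I\in\mathcal I$ with its marginal coverage $x=I'\in[0,1]$. When a pointwise version is needed, we take $x(l)=\limsup_n n[I(l+1/n)-I(l)]$. Let

$$v_\theta(l)=1-g_\theta(F_\theta(l)),\qquad s_\theta(l)=g^{In}(F_\theta(l))-g_\theta(F_\theta(l)),\qquad b_\theta(l)=\frac{\partial v_\theta(l)}{\partial\theta}.$$

These are the agent's value for layer $l$, the surplus from insuring it, and the marginal information rent that it creates.

**Assumption 2.1.** *The derivative $b$ exists, and $s$ and $b$ are bounded, jointly continuous, and strictly positive on $\Theta\times\mathbb L$.*

This assumption is maintained throughout. It accommodates both type orderings of Andraos and Ghossoub (2026a), since riskier types may be either more or less risk averse.

A *menu* is a Borel measurable family $(x_\theta,p_\theta)_{\theta\in\Theta}$ of coverages and premia. We allow $p_\theta\in\mathbb R$, so that the insurer may pay rebates. Subsection 4.3 treats the restriction $p_\theta\ge0$ imposed by Andraos and Ghossoub (2026a). The agent's gain over remaining uninsured, or *rent*, and the insurer's utility are

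$$u(\theta)=\langle v_\theta,x_\theta\rangle-p_\theta,\qquad V_\theta=\langle s_\theta,x_\theta\rangle-u(\theta).$$

A menu can therefore be described by $(x,u)$. It is *incentive compatible* (IC) if

$$u(\theta')-u(\theta)\ge\langle v_{\theta'}-v_\theta,\,x_\theta\rangle\quad\text{for all }\theta,\theta'\in\Theta.\tag{2.1}$$

Let $\mathcal P$ be the set of probability measures on $\Theta$ with a continuous, strictly positive density. A *prior* is a measure $\mu\in\mathcal P$, with density $q$ and survival function $\bar Q$. We call $\Pi=\int V_\theta\,d\mu$ the insurer's *profit*. A menu is *feasible* if it is IC, $u\ge0$, and $\Pi\ge0$.

**Definition 2.2.** A feasible menu is *incentive Pareto optimal* (IPO) if no feasible menu weakly raises $\Pi$ and almost every $u(\theta)$, with a strict gain for the insurer or for a set of types of positive measure. Two menus are *payoff-equivalent* if they have the same $u$ and the same $\Pi$.

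For $\eta\in\mathcal P$ and $\alpha\in[0,1)$, the welfare problem is

$$\sup_{\text{feasible menus}}\ \alpha\int_\Theta u\,d\eta+(1-\alpha)\,\Pi.\tag{2.2}$$

The case $\alpha=0$ is profit maximization. For $\alpha>0$, every solution is IPO, because a Pareto improvement raises the objective (Andraos and Ghossoub, 2026a, Theorem 3.6). Writing $\bar Q_\eta$ for the survival function of $\eta$, their hazard rate condition is

$$\bar Q_\eta/\bar Q\ \text{ is non-decreasing on }[\underline\theta,\bar\theta).\tag{H}$$

**Definition 2.3.** A menu is *submodular* if $x_\theta\le x_{\theta'}$ whenever $\theta<\theta'$. It is *layer-priced* if, for some Borel cutoff function $t:\mathbb L\to\Theta$ and some rebate $u_0\ge0$,

$$x_\theta(l)=\mathbf 1\{\theta\ge t(l)\},\qquad p_\theta=\int_0^{\bar L}v_{t(l)}(l)\,x_\theta(l)\,dl-u_0.$$

A layer-priced menu sells each layer separately, at the price $v_{t(l)}(l)$. It is submodular and IC, and $u(\underline\theta)=u_0$.

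## 3. Efficiency and the Ranking of Loss Layers

### 3.1. Two Rankings

**Definition 3.1.** For layers $k$ and $l$, write $k\succeq_w l$ if

$$\frac{v_{\theta'}(k)-v_\theta(k)}{s_\theta(k)}\le\frac{v_{\theta'}(l)-v_\theta(l)}{s_\theta(l)}\quad\text{for all }\theta<\theta'.$$

Write $k\succeq_s l$ if

$$\frac{b_\theta(k)}{s_\theta(k)}\le\frac{b_\theta(l)}{s_\theta(l)}\quad\text{and}\quad\frac{b_{\theta'}(k)}{b_\theta(k)}\le\frac{b_{\theta'}(l)}{b_\theta(l)}\quad\text{for all }\theta\le\theta'.$$

The market is *weakly ranked* if any two layers are comparable under $\succeq_w$. It is *strongly ranked* if any two layers are comparable under $\succeq_s$.

The relation $k\succeq_w l$ says that, per unit of surplus, covering $k$ concedes less rent to every higher type than covering $l$. The relation $\succeq_s$ combines the local version of this comparison with total positivity of order two of the kernel $b$. Multiplying its two inequalities and integrating in $\theta'$ shows that $k\succeq_s l$ implies $k\succeq_w l$.

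Call $k$ and $l$ *proportional* if, for some constant $\gamma>0$, we have $s_\theta(k)=\gamma s_\theta(l)$ and $b_\theta(k)=\gamma b_\theta(l)$ for all $\theta$. Define the continuous function

$$\varphi(l)=\iint_{\theta<\theta'}\frac{v_{\theta'}(l)-v_\theta(l)}{s_\theta(l)}\,d\theta\,d\theta'.$$

**Lemma 3.2.** *Suppose that the market is weakly ranked.*

1. *We have $k\succeq_w l$ if and only if $\varphi(k)\le\varphi(l)$. If $\varphi(k)=\varphi(l)$, then $k$ and $l$ are proportional. If the market is strongly ranked, then $\succeq_s$ and $\succeq_w$ coincide.*
2. *There are nested Borel sets $A_z\subseteq\mathbb L$, for $z\in[0,\bar L]$, such that $A_z$ has Lebesgue measure $z$, and $\varphi(k)\le\varphi(l)$ whenever $k\in A_z$ and $l\notin A_z$.*

*Proof.* See Appendix B.1. ∎

**Definition 3.3.** In a weakly ranked market, let $e_z=\mathbf 1_{A_z}$. A *threshold menu* is an IC menu with $x_\theta=e_{z(\theta)}$ for some non-decreasing function $z$.

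### 3.2. The Incentive-Efficient Frontier

**Theorem 3.4.** *Under Assumption 2.1, and with rebates allowed, the following are equivalent.*

1. *The market is strongly ranked.*
2. *For every IC menu, there is a submodular IC menu with the same rents and a weakly larger $V_\theta$ for every $\theta$.*
3. *For every prior, every IPO menu is payoff-equivalent to a submodular IC menu.*
4. *For all $\mu,\eta\in\mathcal P$ and all $\alpha\in(0,1)$, Problem (2.2) has a submodular solution.*

*If (1) fails, then (4) fails for some $\alpha\in(0,\frac12)$. If (1) holds, the submodular menus can be taken to be threshold menus. If in addition each function $b_\theta/s_\theta$ has Lebesgue-null level sets, then every IPO menu coincides with a threshold menu for almost every type.*

*Proof.* See Appendix B.2. ∎

Statement (3) allows the submodular menu to depend on the prior, and to earn less from some types and more from others. The theorem shows that neither freedom helps. If submodular menus span the frontier for all priors, then a single chain of indemnities dominates all IC menus, type by type.

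### 3.3. Profit Maximization and Hazard-Ordered Weights

**Theorem 3.5.** *Under Assumption 2.1, the following are equivalent.*

1. *The market is weakly ranked.*
2. *For all $\mu,\eta\in\mathcal P$ satisfying* (H) *and all $\alpha\in[0,1)$, every solution of Problem (2.2) is payoff-equivalent to a submodular IC menu.*
3. *For every prior, some profit-maximizing menu is submodular.*

*If these hold, the submodular menus can be taken to be threshold menus.*

*Proof.* See Appendix B.4. ∎

The two theorems differ because of the direction of imitation. In a weakly ranked market, a monopolist only needs to keep higher types away from lower types' contracts. A planner who favors an intermediate type must protect that type's contract from both sides. The best layers for this purpose are those whose value rises quickly below the favored type and slowly above it. The second inequality in the definition of $\succeq_s$ says that these are also the layers that the monopolist covers first.

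## 4. The Case of Ranked Markets

### 4.1. Solution Characterization

Fix $\mu,\eta\in\mathcal P$. For $\lambda\in[0,1]$, let

$$\Lambda=\bar Q-\lambda\bar Q_\eta,\qquad H_\lambda(t,l)=\int_t^{\bar\theta}\big[q(\theta)s_\theta(l)-\Lambda(\theta)b_\theta(l)\big]\,d\theta.$$

For $\lambda=\alpha/(1-\alpha)$, the integrand is $q(\theta)J_{\theta,\eta}(l)/(1-\alpha)$, where $J_{\theta,\eta}$ is the virtual value of Andraos and Ghossoub (2026a). Let $t^-_\lambda(l)$ and $t^+_\lambda(l)$ be the smallest and largest maximizers of $H_\lambda(\cdot,l)$. The profit from cutoffs $t$, with no rebate, is $\Pi[t]=\int H_0(t(l),l)\,dl$.

**Proposition 4.1.** *Suppose that the market is strongly ranked, or that it is weakly ranked and* (H) *holds. For $\alpha\in[0,1)$, let*

$$\bar\lambda=\min\Big\{1,\frac{\alpha}{1-\alpha}\Big\},\qquad\lambda^*=\sup\{\lambda\in[0,\bar\lambda]:\Pi[t^+_\lambda]\ge0\}.$$

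1. *If $\lambda^*=\bar\lambda$, then Problem (2.2) is solved by the layer-priced menu with cutoffs $t^+_{\lambda^*}$. Its rebate is $0$ if $\alpha\le\frac12$, and $\Pi[t^+_1]$ if $\alpha>\frac12$.*
2. *If $\lambda^*<\bar\lambda$, then for some $l_0\in[0,\bar L]$, the cutoffs equal to $t^-_{\lambda^*}$ below $l_0$ and to $t^+_{\lambda^*}$ elsewhere yield zero profit. With no rebate, they solve Problem (2.2).*

*Proof.* See Appendix B.3. ∎

Choosing a cutoff for each increment of coverage is the method of Wilson (1993) and Nöldeke and Samuelson (2007). Ranking ensures that the result is optimal among all menus. In contrast with Theorem 4.19 of Andraos and Ghossoub (2026a), the virtual value need not be monotone, and the insurer's participation is not a hypothesis. In particular, the proposition covers $\alpha>\frac12$ when the lowest type would refuse full coverage at the break-even pooling premium.

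### 4.2. Deductibles and Policy Limits

A *deductible menu* has indemnities $(l-d(\theta))^+$. A *policy-limit menu* has indemnities $\min\{l,z(\theta)\}$.

**Theorem 4.2.** *Suppose that Assumption 2.1 holds and that no two distinct layers are proportional.*

1. *The statements of Theorem 3.4 hold if and only if the functions $b_\theta/s_\theta$ and $b_{\theta'}/b_\theta$, for $\theta\le\theta'$, are all non-increasing in $l$ or all non-decreasing in $l$.*
2. *The statements of Theorem 3.5 hold if and only if the functions $(v_{\theta'}-v_\theta)/s_\theta$, for $\theta<\theta'$, are all non-increasing in $l$ or all non-decreasing in $l$.*

*In both parts, threshold menus are deductible menus in the non-increasing case, and policy-limit menus in the non-decreasing case.*

*Proof.* See Appendix B.5. ∎

In such a market, suppose that for one prior neither deductibles nor policy limits maximize profit. Then there is a prior for which no submodular menu does.

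### 4.3. Nonnegative Premia

**Proposition 4.3.** *Suppose that all premia are required to be nonnegative.*

1. *Theorem 3.5 remains true, and so does Proposition 4.1 under* (H).
2. *Statements (1), (3), and (4) of Theorem 3.4 remain equivalent if (3) is restricted to IPO menus with $u(\underline\theta)=0$, and (4) to $\alpha\le\frac12$.*
3. *If the market is strongly ranked and $b_{\underline\theta}/v_{\underline\theta}$ is a non-decreasing function of $\varphi$, then the conclusions of Theorem 3.4 about IPO menus hold for all IPO menus.*

*Proof.* See Appendix B.6. ∎

### 4.4. Special Cases

**Hidden accident probability.** Let $0<\underline\theta<\bar\theta<1$ and $F_\theta=1-\theta S$, where $S$ decreases continuously and strictly from $1$ to $0$ on $[0,\bar L]$. The insurer is risk neutral, and all types have the distortion $g(t)=(1-\kappa)t+\kappa t^2$, with $\kappa\in(0,1]$. Then

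$$s_\theta=\kappa\theta S(1-\theta S),\qquad b_\theta=S(1+\kappa-2\kappa\theta S),$$

$$\frac{v_{\theta'}-v_\theta}{s_\theta}=\frac{\theta'-\theta}{\kappa\theta}\cdot\frac{1+\kappa-\kappa(\theta+\theta')S}{1-\theta S}.$$

Assumption 2.1 holds, and no two layers are proportional. The derivative of the last expression in $S$ has the sign of $\theta-\kappa\theta'$. The ratio $b_{\theta'}/b_\theta$ is strictly increasing in $l$ for $\theta<\theta'$. The ratio $b_\theta/s_\theta$ is strictly decreasing in $l$ if $\kappa<1$, and constant if $\kappa=1$. Theorem 4.2 therefore gives three regimes.

| Distortion | Profit maximization | Efficient frontier (rebates allowed) |
|---|---|---|
| $\kappa\le\underline\theta/\bar\theta$ | Deductibles suffice for every prior | Submodular menus fail for some prior |
| $\underline\theta/\bar\theta<\kappa<1$ | Submodular menus fail for some prior | Submodular menus fail for some prior |
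| $\kappa=1$ | Policy limits suffice for every prior | Policy limits suffice for every prior |

By Proposition 4.3, all of these failures also occur with nonnegative premia.

**Hidden risk and hidden risk attitude.** Let $F$ increase continuously and strictly from $0$ to $1$ on $[0,\bar L]$. Take

$$F_\theta=F^{a(\theta)},\qquad g_\theta(t)=t^{\gamma(\theta)},\qquad g^{In}(t)=t^{\gamma_0}.$$

Here $a>0$ and $\gamma>\gamma_0\ge1$ are continuously differentiable, $a$ is non-decreasing, and $n=a\gamma$ satisfies $n'>0$. The function $\gamma$ may increase or decrease. With $w=-\log F$,

$$\frac{b_\theta}{s_\theta}=\frac{n'w}{e^{(n-a\gamma_0)w}-1},\qquad\frac{b_\theta}{v_\theta}=\frac{n'w}{e^{nw}-1},\qquad\frac{b_{\theta'}}{b_\theta}=\frac{n'(\theta')}{n'(\theta)}\,e^{-(n(\theta')-n(\theta))w}.$$

For $\theta<\theta'$, all three are strictly increasing in $l$. Hence, for every prior, and with or without rebates, every IPO menu gives almost every type a pure policy limit.

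## 5. Conclusion

Under Assumption 2.1, weak ranking is the exact condition for submodular menus to maximize profit for all priors, and it also covers hazard-ordered welfare weights. Strong ranking is the exact condition for them to span the efficient frontier for all priors, when rebates are allowed. Unless some layers are proportional, both conditions lead to deductibles or policy limits. These results concern all priors at once. In an unranked market, a submodular menu may still be optimal for a particular prior, as it is under the regularity assumptions of the earlier literature.

## Appendix A. Auxiliary Results

### A.1. The Welfare of Submodular Menus

By (2.1) and the boundedness of $b$, the rent of an IC menu is Lipschitz. Dividing (2.1) by $\theta'-\theta$ and taking limits from both sides gives the usual envelope formula

$$u'(\theta)=\langle b_\theta,x_\theta\rangle\quad\text{a.e.}\tag{A.1}$$

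Conversely, a submodular menu whose rent is obtained by integrating (A.1) is IC. Indeed, the slack in (2.1) is then $\int_\theta^{\theta'}\langle b_\tau,x_\tau-x_\theta\rangle\,d\tau\ge0$.

For $\lambda\in[0,1]$, let

$$W_\lambda=\lambda\int_\Theta u\,d\eta+\Pi,\qquad G(\lambda)=\int_0^{\bar L}\max_{t\in\Theta}H_\lambda(t,l)\,dl.$$

For an IC menu, integration by parts gives

$$W_\lambda=-(1-\lambda)u(\underline\theta)+\int_\Theta\langle q(\theta)s_\theta-\Lambda(\theta)b_\theta,\,x_\theta\rangle\,d\theta.\tag{A.2}$$

**Lemma A.1.** *Every submodular IC menu with $u\ge0$ satisfies $W_\lambda\le G(\lambda)$.*

*Proof.* Write $x_\theta(l)=\int_0^1\mathbf 1\{x_\theta(l)>y\}\,dy$. For fixed $l$ and $y$, the set $\{\theta:x_\theta(l)>y\}$ is an upper interval of $\Theta$, possibly empty. Its contribution to (A.2) is therefore at most $\max_tH_\lambda(t,l)$. ∎

### A.2. Existence

**Lemma A.2.** *Problem (2.2) has a solution.*

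*Proof.* The set $\mathcal I$ is compact in the supremum norm. For $f\in L^1$, the map $I\mapsto\langle f,I'\rangle$ is continuous, as one sees by approximating $f$ by step functions. Hence $\langle v_\theta,I'\rangle$ and $\langle s_\theta,I'\rangle$ are jointly continuous in $(\theta,I)$.

The null menu is feasible. Take a maximizing sequence $(x^n,u^n)$. The rents are equi-Lipschitz and non-decreasing, and feasibility gives $0\le u^n(\underline\theta)\le\bar L$. Passing to a subsequence, we may assume that $u^n\to u$ uniformly.

Let $C(\theta)$ be the set of $I\in\mathcal I$ such that $u(\theta')-u(\theta)\ge\langle v_{\theta'}-v_\theta,I'\rangle$ for all $\theta'$. This correspondence has a closed graph, and $C(\theta)$ contains every cluster point of $(I^n_\theta)_n$. For a continuous objective and a nonempty-valued, closed-graph correspondence into a compact metric space, the maximizers admit a Borel selection (Aliprantis and Border, 2006, Theorems 18.19 and 18.20). Let $x_\theta$ be such a selection for the objective $\langle s_\theta,I'\rangle$.

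The menu $(x,u)$ is IC, and $\langle s_\theta,x_\theta\rangle\ge\limsup_n\langle s_\theta,x^n_\theta\rangle$. Fatou's lemma gives $\Pi\ge\limsup_n\Pi^n\ge0$, so the menu is feasible and optimal. ∎

### A.3. A Rearrangement Inequality

The following is the Neyman–Pearson argument.

**Lemma A.3.** *Let the market be weakly ranked, let $f>0$ and $h$ be bounded Borel functions, and let $0\le x\le1$. There is a unique $z$ with $\langle f,e_z\rangle=\langle f,x\rangle$. If $h/f$ is a non-decreasing function of $\varphi$, then $\langle h,e_z\rangle\le\langle h,x\rangle$. If it is a non-increasing function of $\varphi$, the inequality is reversed. In either case, if $h/f$ has null level sets, equality requires $x=e_z$ a.e.*

*Proof.* The map $z\mapsto\langle f,e_z\rangle$ increases continuously and strictly from $0$ to $\langle f,1\rangle$. If $z\in\{0,\bar L\}$, then $x=e_z$ a.e. Otherwise, in the non-decreasing case, choose $c$ with $h/f\le c$ on $A_z$ and $h/f\ge c$ off $A_z$. Then $(h-cf)(x-e_z)\ge0$ pointwise, and its integral is $\langle h,x-e_z\rangle$. This gives the inequality and the equality case. For the non-increasing case, replace $h$ by $-h$. ∎

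### A.4. Reversals of the Weak Ranking

Fix layers $k$ and $l$. For $\theta<\theta'$, let

$$\sigma(\theta)=\frac{s_\theta(k)}{s_\theta(l)},\qquad\beta(\theta)=\frac{b_\theta(k)}{b_\theta(l)},\qquad\rho(\theta,\theta')=\frac{v_{\theta'}(k)-v_\theta(k)}{v_{\theta'}(l)-v_\theta(l)}.$$

Then $\rho(\theta,\theta')$ is the average of $\beta$ over $[\theta,\theta']$ with weights $b_\tau(l)\,d\tau$. The relation $k\succeq_w l$ means that $\sigma(\theta)\ge\rho(\theta,\theta')$ for all $\theta<\theta'$. The relation $k\succeq_s l$ means that $\sigma\ge\beta$ and that $\beta$ is non-increasing.

**Lemma A.4.** *If $k$ and $l$ are not comparable under $\succeq_w$, then there are $\theta_1<\theta_2<\theta_3$ with*

$$[\sigma(\theta_1)-\rho(\theta_1,\theta_2)]\,[\sigma(\theta_2)-\rho(\theta_2,\theta_3)]<0.$$

*Proof.* Consider the plane curve $P(\theta)=(v_\theta(l),v_\theta(k))$, whose abscissa is strictly increasing. Let $\ell_\theta$ be the line through $P(\theta)$ with slope $\sigma(\theta)$. For $\theta\le\theta'$, let $E(\theta,\theta')$ be the signed height of $\ell_\theta$ above $P(\theta')$. The function $E$ is continuous, vanishes on the diagonal, and has the sign of $\sigma(\theta)-\rho(\theta,\theta')$ elsewhere. By hypothesis, it takes both signs. Suppose that no triple as in the statement exists.

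*Step 1: if $E(\tau,\tau')>0$, then $E(t,t')\ge0$ whenever $\tau'<t<t'$.* Otherwise the set

$$N=\{t>\tau':E(t,t')<0\text{ for some }t'>t\}$$

is nonempty and open. Let $\tau_0$ be the largest zero of $E(\tau,\cdot)$ in $[\tau,\tau']$. Take $\theta\in(\tau_0,\tau']$ and $t\in N$, with an associated $t'$. The triple $(\tau,\theta,t)$ forces $E(\theta,t)\ge0$, and the triple $(\theta,t,t')$ forces $E(\theta,t)\le0$.

Thus each such line $\ell_\theta$ contains the infinite set $P(N)$, and all of them coincide with one line $\ell$. This line contains $P(\tau')$ and, by continuity, $P(\tau_0)$. The height of $\ell_\tau$ above $\ell$ is affine in the abscissa. It is zero at $P(\tau_0)$ and positive at $P(\tau')$, and so it is positive at $P(t)$. Then $(\tau,t,t')$ is a triple of the excluded kind. This proves Step 1, and the same argument applies with the signs reversed.

*Step 2.* Let $\theta_0=\inf\{\tau':E(\tau,\tau')\ne0\text{ for some }\tau<\tau'\}$. By symmetry, we may assume that this infimum is approached by pairs with $E>0$. Step 1 and continuity give $E(t,t')\ge0$ for $\theta_0\le t\le t'$.

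On pairs in $[\underline\theta,\theta_0]$, the function $E$ vanishes. The curve is therefore straight there, and continuity of $\sigma$ gives $\ell_\theta=\ell_{\theta_0}$ for $\theta\le\theta_0$. Hence $E(\theta,t')=E(\theta_0,t')\ge0$ for $\theta\le\theta_0\le t'$. It follows that $E\ge0$ everywhere, a contradiction. ∎

### A.5. From Three Types to a Continuum

Fix types $\theta_1<\theta_2<\theta_3$, probabilities $q_1,q_2,q_3\ge0$, and $\lambda\in[0,1)$ with $\lambda\le q_2+q_3$. Write $s_i=s_{\theta_i}$ and $\Delta_i=v_{\theta_{i+1}}-v_{\theta_i}$, and let

$$j_1=q_1s_1-(q_2+q_3-\lambda)\Delta_1,\qquad j_2=q_2s_2-q_3\Delta_2,\qquad m=\max\{0,\,j_2,\,j_1+j_2\}.$$

**Lemma A.5.** *Suppose that $(x_i,u_i)_{i=1}^3$ satisfies (2.1) among the three types, with $u_i\ge0$. Let $\Pi_0=\sum_iq_i(\langle s_i,x_i\rangle-u_i)$, and suppose that*

$$\Pi_0>0\quad\text{and}\quad\lambda u_2+\Pi_0>\langle q_3s_3+m,\,1\rangle.\tag{A.3}$$

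*Then, for some $\mu,\eta\in\mathcal P$, there is a feasible menu with $W_\lambda>G(\lambda)$.*

*Proof.* Consider the coverages $\tilde x_i\equiv i/3$, with rents

$$\tilde u_1=1,\qquad\tilde u_2=\tilde u_1+\tfrac12\langle\Delta_1,1\rangle,\qquad\tilde u_3=\tilde u_2+\tfrac56\langle\Delta_2,1\rangle.$$

They satisfy the three types' incentive and participation constraints strictly. After mixing in a small amount of this menu, we may assume that the given menu does so too, while (A.3) still holds.

Offer these three contracts and the null contract to all of $\Theta$, breaking ties by index. The resulting menu is IC, with $u\ge0$. Types near $\theta_i$ choose contract $i$, so the bounded functions $u$ and $V$ are continuous at each $\theta_i$. Take $\mu_n,\eta_n\in\mathcal P$ converging weakly to $\mu_0=\sum_iq_i\delta_{\theta_i}$ and $\eta_0=\delta_{\theta_2}$. Along this sequence, $\Pi\to\Pi_0$ and $W_\lambda\to\lambda u_2+\Pi_0$.

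It remains to bound $G$. By Fubini's theorem, the function $H_\lambda$ associated with $(\mu_n,\eta_n)$ is

$$H^n(t,l)=\int_{[t,\bar\theta]}s_\theta(l)\,d\mu_n+\int_\Theta\big(v_\theta(l)-v_t(l)\big)^+\,d(\lambda\eta_n-\mu_n).$$

Define $H^0$ by the same formula, and let $t_n\to t$. The second integral converges, because its continuous integrand converges uniformly. For every $\epsilon>0$, the upper limit of the first is at most $\int_{\{\theta\ge t-\epsilon\}}s_\theta(l)\,d\mu_0$. Since $\Theta$ is compact, it follows that

$$\limsup_n\max_tH^n(t,l)\le\sup_tH^0(t,l).$$

The function $H^0(\cdot,l)$ vanishes above $\theta_3$. On each of $[\underline\theta,\theta_1]$, $(\theta_1,\theta_2]$, and $(\theta_2,\theta_3]$, it is a constant plus a nonnegative multiple of $v_t(l)$. Its values at $\theta_3$, $\theta_2$, and $\theta_1$ are $q_3s_3$, $q_3s_3+j_2$, and $q_3s_3+j_1+j_2$. Its supremum is therefore $q_3s_3+m$.

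The functions $H^n$ are uniformly bounded, so Fatou's lemma gives $\limsup_nG^n(\lambda)\le\langle q_3s_3+m,1\rangle$. By (A.3), any large $n$ works. ∎

## Appendix B. Proofs of Main Results

### B.1. Proof of Lemma 3.2

(1) Clearly $k\succeq_w l$ implies $\varphi(k)\le\varphi(l)$. Conversely, suppose that $\varphi(k)\le\varphi(l)$ and $l\succeq_w k$. The continuous integrands defining $\varphi(k)$ and $\varphi(l)$ must then coincide, so $k\succeq_w l$ as well.

If $\varphi(k)=\varphi(l)$, then $\rho(\theta,\theta')=\sigma(\theta)$ for all $\theta<\theta'$. Taking $\theta=\underline\theta$ shows that $\beta$ is constant, and then $\sigma$ equals the same constant. The layers are thus proportional, and so they are also tied under $\succeq_s$. Since $\succeq_s$ implies $\succeq_w$, the two relations coincide when $\succeq_s$ is complete.

(2) Let $A_0=\varnothing$ and $A_{\bar L}=\mathbb L$. For $0<z<\bar L$, let $c_z$ be the smallest $c$ such that $\{\varphi\le c\}$ has measure at least $z$. Set

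$$A_z=\{\varphi<c_z\}\cup\{l\le l_z:\varphi(l)=c_z\},$$

where $l_z\ge0$ is the smallest number that gives this set measure $z$. These sets have the required properties. ∎

### B.2. Proof of Theorem 3.4

**(1) ⇒ (2).** We change contracts while holding all utilities fixed, in the spirit of Laroque (2005). Given an IC menu, define $z(\theta)$ by $\langle b_\theta,e_{z(\theta)}\rangle=\langle b_\theta,x_\theta\rangle$. Lemmas 3.2 and A.3, with $f=b_\theta$, give

$$\langle s_\theta,\,e_{z(\theta)}-x_\theta\rangle\ge0,\qquad(\tau-\theta)\,\langle b_\tau,\,e_{z(\theta)}-x_\theta\rangle\le0\quad\text{for all }\tau.$$

Integrating $\langle b_\tau,e_{z(\theta)}-x_\theta\rangle$ from $\theta$ to $\theta'$ yields, for $\theta'$ on either side of $\theta$,

$$\langle v_{\theta'}-v_\theta,\,e_{z(\theta)}\rangle\le\langle v_{\theta'}-v_\theta,\,x_\theta\rangle\le u(\theta')-u(\theta).$$

Hence $(e_{z(\cdot)},u)$ satisfies (2.1). Adding the two constraints between $\theta<\theta'$ gives $\langle v_{\theta'}-v_\theta,e_{z(\theta')}-e_{z(\theta)}\rangle\ge0$. The sets $A_z$ are nested and $v_{\theta'}>v_\theta$, so $z$ is non-decreasing, and in particular measurable. We have obtained a threshold menu with the same rents and a weakly larger $V_\theta$.

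**(2) ⇒ (3).** The replacement of an IPO menu is feasible, has the same rents, and has a weakly larger profit. By efficiency, the profits are equal. For the replacement constructed above, this forces $\langle s_\theta,e_{z(\theta)}-x_\theta\rangle=0$ for almost every $\theta$. The equality case of Lemma A.3 then gives the last assertion of the theorem.

**(3) ⇒ (4).** A solution exists by Lemma A.2, and it is IPO. Any payoff-equivalent IC menu is also a solution.

**(4) ⇒ (1).** Suppose that the market is not strongly ranked. We find $\mu,\eta\in\mathcal P$, $\lambda\in(0,1)$, and a feasible menu with $W_\lambda>G(\lambda)$. By Lemma A.1, statement (4) then fails for $\alpha=\lambda/(1+\lambda)<\frac12$.

Both cases below use the following construction, in the notation of Subsection A.5. Given distinct layers $k,l$, a number $r>0$, and a small $\epsilon>0$, let $x_3\equiv1$ and

$$(x_1,x_2)=(1,0)\ \text{ on }(k,k+\epsilon),\qquad(x_1,x_2)=(0,1)\ \text{ on }(l,l+r\epsilon).$$

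Elsewhere, let $(x_1,x_2)$ be the first of $(0,0)$, $(0,1)$, $(1,1)$ for which $j_1x_1+j_2x_2=m$. By continuity,

$$\langle j_1,x_1\rangle+\langle j_2,x_2\rangle-\langle m,1\rangle=\epsilon\,\Gamma+o(\epsilon),\qquad\Gamma=(j_1-m)(k)-r\,(m-j_2)(l).\tag{B.1}$$

Since $x_2\ge x_1$ outside $(k,k+\epsilon)$, every bounded continuous $f>0$ satisfies

$$r>f(k)/f(l)\quad\Longrightarrow\quad\langle f,\,x_2-x_1\rangle\ge0\ \text{ for small }\epsilon.\tag{B.2}$$

We always set $u_1=0$ and $u_3=u_2+\langle\Delta_2,x_2\rangle$. The six incentive constraints then reduce to

$$\langle\Delta_1,x_1\rangle\le u_2\le\langle\Delta_1,x_2\rangle,\qquad\langle\Delta_1+\Delta_2,\,x_1\rangle\le u_3.\tag{B.3}$$

*Case 1: the market is not weakly ranked.* Take incomparable layers $k,l$ and types as in Lemma A.4. Exchanging $k$ and $l$ if necessary, we have

$$\sigma(\theta_1)>\rho(\theta_1,\theta_2),\qquad\sigma(\theta_2)<\rho(\theta_2,\theta_3).$$

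Set $\lambda=0$ for now, and choose positive probabilities with

$$q_2s_2(l)=q_3\Delta_2(l),\qquad q_1s_1(l)=(q_2+q_3)\Delta_1(l).$$

Then $j_1(l)=j_2(l)=0$ and $j_1(k)>0>j_2(k)$. Thus $\Gamma=\min\{j_1(k),-j_2(k)\}>0$, whatever the value of $r$.

Take $r>\max\{\rho(\theta_1,\theta_2),\rho(\theta_2,\theta_3)\}$ and $u_2=\langle\Delta_1,x_1\rangle$. Applying (B.2) to $\Delta_1$ and $\Delta_2$ gives (B.3). Moreover,

$$\Pi_0=\langle q_3s_3,1\rangle+\langle j_1,x_1\rangle+\langle j_2,x_2\rangle,$$

so (B.1) gives both parts of (A.3) for small $\epsilon$. By Lemma A.5, there are a prior and a feasible menu with

$$\Pi>G(0).\tag{B.4}$$

Take $\eta=\mu$. Since $G(\lambda)\le G(0)+\lambda\bar L$, the same menu satisfies $W_\lambda\ge\Pi>G(\lambda)$ for small $\lambda>0$.

*Case 2: the market is weakly ranked.* Take layers that are incomparable under $\succeq_s$, labeled so that $k\succeq_w l$. Letting $\theta'\downarrow\theta$ and using continuity gives $\sigma\ge\beta$ on $\Theta$. Hence $\beta$ is not non-increasing. Let

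$$\delta=\frac{\min_\theta\langle s_\theta,1\rangle}{\bar L\,\sup b}>0.$$

There are $\tau<\theta_4$ with $\theta_4-\tau<\delta$ and $\beta(\tau)<\beta(\theta_4)$. Let $\theta_1$ minimize $\beta$ on $[\tau,\theta_4]$. Then $\theta_1<\theta_4$, and

$$\lim_{t\downarrow\theta_1}\rho(\theta_1,t)=\beta(\theta_1)<\rho(\theta_1,\theta_4).$$

By the intermediate value theorem, there are $\theta_2<\theta_3$ in $(\theta_1,\theta_4)$ with

$$\rho(\theta_1,\theta_2)<\rho(\theta_1,\theta_3)<\rho(\theta_1,\theta_4)\le\sigma(\theta_1).$$

The number $\rho(\theta_1,\theta_3)$ is a strict convex combination of $\rho(\theta_1,\theta_2)$ and $\rho(\theta_2,\theta_3)$. We can therefore choose $r$ with

$$\rho(\theta_1,\theta_2)<\rho(\theta_1,\theta_3)<r<\min\{\sigma(\theta_1),\,\rho(\theta_2,\theta_3)\}.$$

Let $q_2=0$, choose $q_1,q_3>0$ summing to one with $q_1s_1(l)=q_3\Delta_2(l)=:c$, and set $\lambda=q_3$. Then $j_1=q_1s_1$ and $j_2=-q_3\Delta_2$, and so

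$$\Gamma=c\,\big[\min\{\sigma(\theta_1),\rho(\theta_2,\theta_3)\}-r\big]>0.$$

This time take $u_2=\langle\Delta_1,x_2\rangle$, so that the upward constraint of type $\theta_1$ binds. Applying (B.2) to $\Delta_1$ and $\Delta_1+\Delta_2$ gives (B.3). We have

$$\lambda u_2+\Pi_0=\langle q_3s_3,1\rangle+\langle j_1,x_1\rangle+\langle j_2,x_2\rangle.$$

Also $\Pi_0\ge q_3\langle s_3-\Delta_1-\Delta_2,1\rangle>0$, because $\theta_3-\theta_1<\delta$. Thus (A.3) holds for small $\epsilon$, and Lemma A.5 completes the proof. ∎

### B.3. Proof of Proposition 4.1

We begin with a lemma. The idea of its first step, a replacement that preserves only the downward incentive constraints, is due to Yang (2021, 2026).

**Lemma B.1.** *Suppose that the market is weakly ranked, that* (H) *holds, and that $\lambda\in[0,1]$. For every IC menu, there is a threshold menu with the same $u(\underline\theta)$ and a weakly larger $W_\lambda$. If the two values of $W_\lambda$ are equal, the two menus are payoff-equivalent.*

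*Proof.* Define $z(\theta)$ by $\langle s_\theta,e_{z(\theta)}\rangle=\langle s_\theta,x_\theta\rangle$. Lemma A.3 and (2.1) give

$$u(\theta')-u(\theta)\ge\langle v_{\theta'}-v_\theta,\,e_{z(\theta)}\rangle\quad\text{for }\theta\le\theta'.\tag{B.5}$$

Let $\bar z(\theta)=\sup_{\tau\le\theta}z(\tau)$. We claim that

$$u(\theta)-u(\underline\theta)\ge\int_{\underline\theta}^\theta\langle b_\tau,e_{\bar z(\tau)}\rangle\,d\tau.\tag{B.6}$$

For a finite set $T\subset[\underline\theta,\theta]$ containing $\underline\theta$, let $z_T(\tau)=\max\{z(t):t\in T,\ t\le\tau\}$. On each maximal interval of constancy, $z_T$ equals the value of $z$ at the left endpoint. Summing (B.5) over these intervals gives (B.6) with $z_T$ in place of $\bar z$. Now choose increasing finite sets $T_n$ such that $z_{T_n}\uparrow\bar z$ at every rational point of $[\underline\theta,\theta]$. By monotonicity, convergence holds at every continuity point of $\bar z$, and (B.6) follows by monotone convergence.

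Let $\theta^*$ be the smallest zero of $\Lambda=\bar Q\,(1-\lambda\bar Q_\eta/\bar Q)$. By (H), the function $\Lambda$ is strictly decreasing on $[\underline\theta,\theta^*]$ and nonpositive on $[\theta^*,\bar\theta]$. Set $\hat x_\theta=e_{\bar z(\theta)}$ for $\theta<\theta^*$, and $\hat x_\theta\equiv1$ for $\theta\ge\theta^*$. Define $\hat u$ by (A.1), with $\hat u(\underline\theta)=u(\underline\theta)$.

This is a threshold menu, and $\hat u\le u$ on $[\underline\theta,\theta^*]$ by (B.6). By (A.2) and an integration by parts,

$$\hat W_\lambda-W_\lambda=\int_\Theta\langle s_\theta,\hat x_\theta-x_\theta\rangle\,d\mu+\int_{\underline\theta}^{\theta^*}(u-\hat u)\,d(-\Lambda)+\int_{\theta^*}^{\bar\theta}(-\Lambda)\,\langle b_\theta,1-x_\theta\rangle\,d\theta.$$

All three integrands are nonnegative. Suppose that the sum is zero. The second term gives $u=\hat u$ on $[\underline\theta,\theta^*]$. The first gives equal total surplus, and also $x_\theta\equiv1$ for almost every $\theta>\theta^*$. By (A.1), $u=\hat u$ everywhere, and hence $\Pi=\hat\Pi$. ∎

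We now prove the proposition. Under either hypothesis, Lemma A.1 together with Theorem 3.4(2) or Lemma B.1 gives

$$W_\lambda\le G(\lambda)\quad\text{for every IC menu with }u\ge0\text{ and every }\lambda\in[0,1].\tag{B.7}$$

Since $H_\lambda$ is jointly continuous, the functions $t^\pm_\lambda$ are semicontinuous in $l$, and hence Borel. We have $H_\lambda=H_0+\lambda D$, where $D(t,l)=\int_t^{\bar\theta}\bar Q_\eta(\theta)b_\theta(l)\,d\theta$ is strictly decreasing in $t$. It follows that $t^+_{\lambda'}\le t^-_\lambda$ for $\lambda<\lambda'$. Limits of maximizers are maximizers, so $t^+_{\lambda'}$ tends to $t^+_\lambda$ as $\lambda'\uparrow\lambda$, and to $t^-_\lambda$ as $\lambda'\downarrow\lambda$. Profits converge accordingly, by dominated convergence.

The integrand of $H_0$ is positive near $\bar\theta$, so $\Pi[t^\pm_0]=G(0)>0$. This settles the case $\alpha=0$. For $\alpha>0$, it shows that $\lambda^*>0$. The limits above also give $\Pi[t^+_{\lambda^*}]\ge0$, and $\Pi[t^-_{\lambda^*}]\le0$ when $\lambda^*<\bar\lambda$. In the latter case profit is continuous in $l_0$, so the required $l_0$ exists.

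The proposed menu is therefore feasible. Let $\lambda_\alpha=\alpha/(1-\alpha)\ge\lambda^*$. Every feasible menu satisfies

$$\frac{\lambda^*}{\lambda_\alpha}\Big(\lambda_\alpha\int u\,d\eta+\Pi\Big)\le W_{\lambda^*}\le G(\lambda^*).$$

For the proposed menu, the first inequality is an equality, because $\lambda^*=\lambda_\alpha$ or $\Pi=0$. The second is an equality by (A.2), because its cutoffs maximize $H_{\lambda^*}$ and $(1-\lambda^*)u_0=0$. The menu is thus optimal. The argument also shows that

$$\text{every solution of (2.2) satisfies }W_{\lambda^*}=G(\lambda^*).\tag{B.8}$$

∎

### B.4. Proof of Theorem 3.5

**(1) ⇒ (2).** Apply Lemma B.1, with $\lambda=\lambda^*$, to a solution of (2.2). By (B.7) and (B.8), the value of $W_{\lambda^*}$ cannot increase. The solution is therefore payoff-equivalent to a threshold menu.

**(2) ⇒ (3).** Take $\alpha=0$ and $\eta=\mu$, and use Lemma A.2.

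**(3) ⇒ (1).** If the market is not weakly ranked, then (B.4) holds for some prior and some feasible menu. By Lemma A.1, no submodular menu maximizes profit for that prior. ∎

### B.5. Proof of Theorem 4.2

The monotonicity conditions in (1) and (2) clearly imply strong and weak ranking, respectively. Conversely, suppose that the market is ranked in the relevant sense. By Lemma 3.2, the continuous function $\varphi$ is injective on the interval $\mathbb L$, and so it is strictly monotone. By the same lemma, each of the listed functions is a non-decreasing function of $\varphi$. They are therefore all monotone in the direction of $\varphi$.

If they are all non-increasing, then $\varphi$ is strictly decreasing and $A_z=(\bar L-z,\bar L)$ up to a null set. This is a deductible. If they are all non-decreasing, then $A_z=(0,z)$ up to a null set, which is a policy limit. ∎

### B.6. Proof of Proposition 4.3

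In an IC menu with $u(\underline\theta)=0$, the lowest type's incentive constraints give $p_\theta\ge\langle v_{\underline\theta},x_\theta\rangle\ge0$. Next, subtracting $u(\underline\theta)$ from all rents preserves feasibility and submodularity. It weakly raises welfare if $\alpha\le\frac12$, and strictly so if $\alpha<\frac12$ and $u(\underline\theta)>0$. For $\alpha<\frac12$, the restricted and unrestricted problems therefore have the same solutions, all with $u(\underline\theta)=0$.

Our counterexamples have $\alpha<\frac12$, so the necessity of ranking in parts (1) and (2) is unaffected. Sufficiency in part (2) follows from these observations, since the replacement in Appendix B.2 preserves $u$.

For sufficiency in part (1), suppose first that $\lambda^*<1$. Then (B.7) and (B.8) force $u(\underline\theta)=0$ at every unrestricted solution, so all of the relevant premia are nonnegative. If $\lambda^*=1$, then (H) gives $\Lambda\le0$. The menus produced by Proposition 4.1 and Lemma B.1 then give full coverage to all types at a common premium, which is nonnegative because $\Pi\ge0$. In both cases the optimal value is unchanged. Restricted solutions are thus unrestricted solutions, and the earlier conclusions apply.

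For part (3), Lemma A.3 gives $\langle v_{\underline\theta},e_{z(\underline\theta)}\rangle\ge\langle v_{\underline\theta},x_{\underline\theta}\rangle$ for the replacement in Appendix B.2. The lowest type's premium therefore does not fall. In a submodular IC menu, $p_\theta-p_{\underline\theta}\ge\langle v_{\underline\theta},x_\theta-x_{\underline\theta}\rangle\ge0$. The replacement thus keeps all premia nonnegative, and the proof of (2) ⇒ (3) applies unchanged. ∎
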